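\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\B{\mathsf{B}}
\def\M{\mathsf{M}}
\def\eps{\varepsilon}
\def\reach{\rightsquigarrow}

\begin{document}

\title{Approximate Controllability of a Magnetized Vlasov--Poisson Plasma by Electric Fields of Arbitrarily Small Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A plasma can be stabilized by an external electric field that cancels its self-generated field. We ask how much weaker the control can be, and how much more it can achieve. We work with the nonlinear Vlasov--Poisson system on $\T^2$ or $\T^3$ under a uniform magnetic field, and with bounded distributions that decay rapidly in velocity. For every $\eta>0$, any such state, however far from equilibrium, can be steered arbitrarily close to any of its rearrangements by an external electrostatic field whose $L^2$ norm stays below $\eta$. No other target can be approached by a field of any size. The control time is finite but is not estimated. We also construct a control that tends to zero and drives the whole electric energy to zero. For the Bernstein modes of the linearization around a Gaussian, a lower bound shows that this is impossible.
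\end{abstract}

\section{Introduction}

A collisionless plasma has no dissipation that would return it to equilibrium, and a confining magnetic field removes even the phase mixing across the field lines. It is therefore natural to act on the plasma from outside. An applied field may be far weaker than the field that the plasma generates, and one would like to know what is lost under this constraint. We show that, if time is not limited, nothing is lost.

We consider the Vlasov--Poisson (VP) system under a uniform magnetic field and an external electric field $H=-\nabla\Phi(t,x)$:
\begin{equation}\label{eq:VP}
\begin{aligned}
&\partial_tF+v\cdot\nabla_xF+(E[F]+H+\B v)\cdot\nabla_vF=0\,,\\
&E[F]=\nabla\Delta^{-1}(\rho_F-1)\,,\qquad \rho_F=\int F\,dv\,.
\end{aligned}
\end{equation}
Here $z=(x,v)\in\T^d\times\R^d$ with $d\in\{2,3\}$, and $\T^d=(\R/2\pi\Z)^d$ carries the normalized measure. The magnetic force is $\B v=B_0(v_2,-v_1,0)$ with $B_0\neq0$; the last entry is dropped if $d=2$. The electric energy is $\mathcal E=\frac12\|E[F]\|_2^2$, and the total energy is $\mathcal E_{\rm total}=\frac12\int|v|^2F+\mathcal E$.

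Our starting point is the work of Chen, Jorge, Li and Yue~\cite{CJLY}, who extended the pole-elimination method of~\cite{ELMY} to~\eqref{eq:VP}. Their main strategy produces $H=-E[F]$, so that the plasma streams freely. This control is exactly as strong as the self-generated field. For a spatially modulated Gaussian, it leaves the energy of the Bernstein modes ($k_3=0$, see~\cite{Bernstein,BW}) periodic in time, and so it can never be turned down. Their second strategy bounds this energy in the linearized system, again without decay.

We determine how far these results can be improved in the strength of the control and in the states it reaches. In the linearized system there is an obstruction: a control that tends to zero leaves an explicit amount of energy in each excited Bernstein mode of a modulated Gaussian (Proposition~\ref{prop:linear}). In the nonlinear system the only obstruction is conservation of phase-space volume. Among bounded distributions with rapid decay in $v$, a target can be approached under the constraint $\sup_t\|H(t)\|_2\le\eta$ if and only if it is a rearrangement of the initial state, whatever the value of $\eta>0$ (Theorem~\ref{thm:main}). Moreover, a control tending to zero can make $\mathcal E$ tend to zero, or can make the solution accumulate at every rearrangement (Theorem~\ref{thm:long}). Smallness always refers to the $L^2_x$ norm, uniformly in time, and we give no bound on the control time.

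Several recent works suppress kinetic instabilities by feedback or instantaneous optimization~\cite{XLM,YH}, and local accessibility near a Gaussian is studied for a Vlasov--Maxwell model in~\cite{CB}. Glass~\cite{Glass} and Glass and Han-Kwan~\cite{GHK} proved controllability results for VP in which the control is a source term that adds and removes particles. The closest work is that of Kazandjian, Pozzoli and Sigalotti~\cite{KPS}. They prove that potential controls connect equimeasurable densities approximately, in small time, for the linear Liouville equation on $\T^d$ and $\R^d$. Their controls have no amplitude bound, and their equation has no self-generated field. With unbounded controls of arbitrary shape, such a field could simply be cancelled. The difficulty here is that it cannot: the Coulomb field may exceed the control by an arbitrary factor. We know of no earlier global controllability result for VP under such a constraint.

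The control has two stages. In the first, weak random scatterers deflect the particles almost elastically until the plasma is macroscopically homogeneous. The angular diffusion behind this is that of the stochastic acceleration problem~\cite{KP}. The idea that small-scale noise makes a single realization follow its mean comes from Galeati~\cite{Galeati}, and was applied to magnetized VP by Flandoli and Luo~\cite{FL}. Their noise is white in time and heats the plasma. Ours is bounded, so it must be followed over a diverging time, and it must supply only a bounded amount of energy. In the second stage we undo the mixing and rearrange the plasma without ever letting its own field exceed $\eta$. Here we use Poisson brackets and permutations of boxes, as in~\cite{Katok,KPS}.

Section~\ref{sec:linear} collects the linear estimates and the lower bound for Bernstein modes. Section~\ref{sec:control} states the main theorems and reduces them to the two stages, which are carried out in Sections~\ref{sec:stage1} and~\ref{sec:stage2}.

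\section{Linear analysis}\label{sec:linear}

Let $\D$ be the set of measurable $F\ge0$ with $\int F=1$ and $\langle v\rangle^qF\in L^\infty$ for all $q$, where $\langle v\rangle^2=1+|v|^2$. We write
\[
\|f\|_*=\int\langle v\rangle^2|f|\,dz\,,\qquad e_{k,m}=e^{-ik\cdot x-im\cdot v}\,,\qquad \hat f(k,m)=\int f\,e_{k,m}\,dz\,.
\]
The field $E[f]=\nabla\Delta^{-1}(\rho_f-\int f)$ is linear in $f$. A volume-preserving map $\Theta$ acts on distributions by $\Theta f=f\circ\Theta^{-1}$.

\subsection{Free streaming and echoes}

The free-streaming flow is $S_t(x,v)=(x+\M_tv,\,e^{t\B}v)$ with $\M_t=\int_0^te^{s\B}ds$. It satisfies
\begin{equation}\label{eq:free}
\widehat{S_tf}(k,m)=\hat f\big(k,\,e^{-t\B}m+\M_t^\top k\big)\,.
\end{equation}
A state with a small field may thus produce a large field later, as an echo. We measure all possible echoes by the seminorm
\[
\A(f)=\Big(\sum_{k\neq0}|k|^{-2}\sup_{m\in\R^d}|\hat f(k,m)|^2\Big)^{1/2}\,.
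\]
Clearly $\|E[f]\|_2\le\A(f)$ and $\A(S_tf)=\A(f)$.

\begin{lemma}\label{lem:tail}
For $N\ge\frac12$,
\[
\sum_{|k|>N}|k|^{-2}\sup_m|\hat f(k,m)|^2\le CN^{-1}\|f\|_\infty^{2/3}\|f\|_*^{4/3}\,.
\]
In particular, $\A$ is continuous for $\|\cdot\|_*$ on bounded subsets of $L^\infty$.
\end{lemma}

\begin{proof}
Let $a_k=\int|\int fe^{-ik\cdot x}dx|\,dv\ge\sup_m|\hat f(k,m)|$. The Minkowski, Hausdorff--Young and H\"older inequalities give
\[
\|a\|_{\ell^3}\le\int\|f(\cdot,v)\|_{3/2}\,dv\le\|f\|_\infty^{1/3}\|f\|_*^{2/3}\Big(\int\langle v\rangle^{-4}dv\Big)^{1/3}\,.
\]
Apply H\"older's inequality again, with $\sum_{|k|>N}|k|^{-6}\le CN^{-3}$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\Theta_n,\Theta$ be volume-preserving homeomorphisms that change $|v|$ by at most a fixed constant. If $\Theta_n\to\Theta$ locally in measure, then $\|\Theta_nF-\Theta F\|_*\to0$ for every $F\in\D$.
\end{lemma}

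\begin{proof}
By dominated convergence, $\Theta_nF\to\Theta F$ against continuous compactly supported functions. The $L^2$ norms are equal, so the convergence is strong in $L^2$. All these functions are bounded by $C_q\langle v\rangle^{-q}$, which gives the claim.
\end{proof}

\subsection{A lower bound for Bernstein modes}

Let $\mu$ be the Gaussian of temperature $\theta$. The controlled linearized system of~\cite{CJLY} is
\begin{equation}\label{eq:lin}
\partial_tf+v\cdot\nabla_xf+\B v\cdot\nabla_vf-\nabla(U+\Phi)\cdot\nabla_v\mu=0\,,\qquad-\nabla U=E[f]\,.
\end{equation}
Without control it has a stationary component~\cite{BW,CDRW}. We observe that no decaying control removes it.

\begin{proposition}\label{prop:linear}
Let $f(0)=\chi(x)\mu(v)$ and $k\neq0$, with $k_3=0$ if $d=3$. Let $\gamma\in(0,1)$ be the time average of $s(t)=\exp(-\theta|k|^2(1-\cos B_0t)/B_0^2)$. If $\hat\Phi(t,k)$ is bounded and tends to zero as $t\to\infty$, then
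\[
\limsup_{t\to\infty}|\hat E(t,k)|\ge\frac{\gamma\,|k|\,|\hat\chi(k)|}{|k|^2+(1-\gamma)/\theta}\,.
\]
\end{proposition}

\begin{proof}
Duhamel's formula and~\eqref{eq:free} give the Volterra equation of~\cite[Section 3]{CJLY},
\[
|k|^2\hat U-\theta^{-1}s'*(\hat U+\hat\Phi)=\hat\chi(k)\,s\,.
\]
We may assume that $\hat U$ is bounded. Take the Laplace transform $\mathcal L$, multiply by $\lambda$, and let $\lambda\downarrow0$. We have $\lambda\mathcal L[s]\to\gamma$, $\mathcal L[s']\to\gamma-1$ and $\lambda\mathcal L[\hat\Phi]\to0$. Hence $\lambda\mathcal L[\hat U]\to\gamma\hat\chi(k)/(|k|^2+(1-\gamma)/\theta)$. The modulus of this limit is at most $\limsup|\hat U|$.
\end{proof}

\section{Control with a weak external electric field}\label{sec:control}

It is convenient to prescribe the total potential. Let $W(t,x)$ be piecewise continuous in $t$ with values in $C^\infty(\T^d)$, and let $\Psi^W_t$ be the flow of $\dot x=v$, $\dot v=-\nabla W+\B v$. For $F_0\in\D$, the pair
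\begin{equation}\label{eq:total}
F(t)=\Psi_t^WF_0\,,\qquad H(t)=-\nabla W(t)-E[F(t)]
\end{equation}
solves~\eqref{eq:VP}, and $F(t)\in\D$. We call it a \emph{controlled solution}. If $F_0$ is a Schwartz function, then $F$ and $H$ are smooth in $(x,v)$, and $F$ is the classical solution of~\eqref{eq:VP} under the open-loop field $H$.

We say that $G$ is a \emph{rearrangement} of $F$, and write $G\sim F$, if $|\{G>a\}|=|\{F>a\}|$ for all $a>0$.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, $B_0\neq0$ and $F_0,G\in\D$.
\begin{itemize}
\item If $G\sim F_0$, then for all $\eta,\eps>0$ there are $T<\infty$ and a controlled solution starting from $F_0$ with
\[
\sup_{0\le t\le T}\|H(t)\|_2\le\eta\,,\qquad\|F(T)-G\|_*\le\eps\,.
\]
\item Otherwise, every controlled solution starting from $F_0$, with $H$ of any size, satisfies at all times
\[
\|F(t)-G\|_1\ge\int_0^\infty\big|\,|\{F_0>a\}|-|\{G>a\}|\,\big|\,da>0\,.
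\]
\end{itemize}
\end{theorem}

Let $F_0^*\in\D$ be the rearrangement of $F_0$ that is a nonincreasing function of $|v|$ alone. This is Gardner's ground state~\cite{Gardner}. Its kinetic energy $\mathcal K_*$ is the smallest among all rearrangements of $F_0$, so $\mathcal E_{\rm total}\ge\mathcal K_*$ under any control.

\begin{theorem}\label{thm:long}
Let $d\in\{2,3\}$, $B_0\neq0$, $F_0\in\D$ and $\eta,\eps>0$. Each of the following is achieved by some controlled solution starting from $F_0$ with $\sup_t\|H(t)\|_2\le\eta$.
\begin{itemize}
\item[(a)] At a finite time $T$, $\mathcal E_{\rm total}(T)\le\mathcal K_*+\eps$. Any classical continuation with $H=0$ then has $\mathcal E(t)\le\eps$ for $t\ge T$.
\item[(b)] As $t\to\infty$, $\|H(t)\|_2\to0$ and $\mathcal E(t)\to0$.
\item[(c)] As $t\to\infty$, $\|H(t)\|_2\to0$, and $\liminf\|F(t)-G\|_*=0$ for every $G\in\D$ with $G\sim F_0$.
\end{itemize}
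\end{theorem}

\begin{remark}
Both equilibria studied in~\cite{CJLY} are covered. For a modulated Gaussian, (b) shows that the bound of Proposition~\ref{prop:linear} does not survive in the nonlinear system, however small the modulation. For a perturbed Dory--Guest--Harris ring, (a) shows that a weak field can extract almost all the free energy and then be switched off. The ring itself is not preserved, and $\mathcal E$ need not be small while the control acts.
\end{remark}

We call $F\in\D$ \emph{$\eta$-quiet} if $\A(F)<\eta$. The theorems follow from two propositions, one for each stage of the control.

\begin{proposition}[Relaxation]\label{prop:relax}
For all $F_0\in\D$ and $\eta>0$ there is a controlled solution starting from $F_0$ such that $\sup_{[0,T]}\|H\|_2<\eta$ and $F(T)$ is $\eta$-quiet.
\end{proposition}

\begin{proposition}[Quiet rearrangement]\label{prop:quiet}
Let $F_1\sim G_1$ be $\eta$-quiet. For every $\eps>0$ there is a controlled solution starting from $F_1$ with
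\begin{equation}\label{eq:quiet}
\sup_{[0,T]}\big(\|\nabla W\|_2+\|E[F]\|_2\big)<\eta\,,\qquad\|F(T)-G_1\|_*<\eps\,.
\end{equation}
\end{proposition}

We also need continuity in the initial state. For a fixed $W$ on $[0,T]$, speeds change by a bounded amount. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:stab}
\|\Psi_t^Wf\|_*\le C_W\|f\|_*\,,\qquad\|E[\Psi_t^Wf]\|_2\le C_W\|f\|_\infty^{1/3}\|f\|_*^{2/3}\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from $F(t)\sim F_0$ and the identity $\|F-G\|_1=\int_0^\infty|\{F>a\}\triangle\{G>a\}|\,da$.

Suppose $G\sim F_0$. Proposition~\ref{prop:relax} takes $F_0$ to an $\eta$-quiet state $F_1$. Apply the same proposition to $G(x,-v)$, with $-B_0$ in place of $B_0$, and then reverse time and velocities. This gives an $\eta$-quiet state $G_1\sim G$ and a total potential $W$ that takes $G_1$ exactly to $G$ with $\sup\|H\|_2<\eta$. Use Proposition~\ref{prop:quiet} to steer $F_1$ close to $G_1$, and then apply $W$. By~\eqref{eq:stab}, both required bounds hold if the intermediate error is small enough.
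\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
For (a), apply Theorem~\ref{thm:main} with $G=F_0^*$, and note that $E[F_0^*]=0$. After time $T$ the total energy is conserved and the kinetic energy is at least $\mathcal K_*$.

For (b), let $\eta_j=2^{-j}\eta$ and first reach an $\eta_0$-quiet state. Since $\A(F_0^*)=0$, Proposition~\ref{prop:quiet} with target $F_0^*$ leads from an $\eta_j$-quiet state to an $\eta_{j+1}$-quiet state, with $\|H\|_2<\eta_j$ and $\|E\|_2<\eta_j$. Concatenate these controls. Inserting a unit of time with $W=0$ at each quiet state makes the total time infinite.

For (c), take a sequence $G_j$ that accumulates at every rearrangement of $F_0$ in $\D$. Apply Theorem~\ref{thm:main} successively, with target $G_j$ and with both parameters equal to $\eta_j$, again pausing at the quiet states.
\end{proof}

\section{Control Stage 1: relaxation by random scatterers}\label{sec:stage1}

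This section proves Proposition~\ref{prop:relax}. Randomness serves only to show that a good control exists; in the end we fix one realization.

Let $M=\|F_0\|_\infty$ and $K_0=2\mathcal E_{\rm total}(0)+3$. Let $P_N$ be the projection on the modes $|k|\le N$. By Lemma~\ref{lem:tail} we can fix $N$ such that
\begin{equation}\label{eq:N}
\|(1-P_N)E[f]\|_2\le\eta/4\qquad\text{whenever }\|f\|_\infty\le M,\ \|f\|_*\le K_0\,.
\end{equation}
There are two parameters: a large $L$, and $\ell=2\pi/n$ with $n\in\mathbb N$ large depending on $L$. Put
\[
\tau=L\ell\,,\qquad J=\lfloor\ell^{-2}L^{-1/2}\rfloor\,,\qquad T=J\tau\le L^{1/2}\ell^{-1}\,.
\]
Constants may depend on $F_0,\eta,B_0$, but never on $\ell$. Dependence on $L$ is shown by a subscript.

Let $b\ge0$ be smooth, radial, nonzero and supported in the unit ball. For $0\le j<J$ define
\[
w_j(y)=\sum_{i\in\Z^d}\sigma_{j,i}\,b(y-i-u_{j,i})\,.
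\]
The pairs $(\sigma_{j,i},u_{j,i})$ are uniform on $\{\pm1\}\times[0,1]^d$, $n$-periodic in $i$, and otherwise independent. All derivatives of $w_j$ have deterministic bounds, and we take $b$ so small that $|\nabla w_j|\le\eta/4$ always. With $\Gamma=b*b$,
\begin{equation}\label{eq:cov}
\EE w_j(y)=0\,,\qquad\EE\,w_j(y)w_j(y')=\Gamma(y-y')\quad\text{for }|y-y'|\le n/2\,.
\end{equation}
On the $j$-th step $j\tau\le t<(j+1)\tau$ we use the total potential
\begin{equation}\label{eq:W}
W=\bar V(t,x)+\ell\,w_j(x/\ell)\,,\qquad-\nabla\bar V=\bar E=P_NE[\bar F]\,,\qquad\bar F(t)=\EE\,\Psi_t^WF_0\,.
\end{equation}
This is a fixed-point equation for finitely many deterministic Fourier coefficients of $\bar E$, each of modulus at most one. By Gronwall's inequality, Picard iteration converges on $[0,T]$. All $x$-derivatives of $\bar V$ are bounded independently of $L$ and $\ell$. By~\eqref{eq:total}, the control is
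\begin{equation}\label{eq:H}
H=-\nabla w_j(x/\ell)-(1-P_N)E[\bar F]-E[F-\bar F]\,.
\end{equation}

\subsection{The effect of one step}

Fix a step, write $w=w_j$, and count time from the start of the step. Let $z_t=(x_t,v_t)$ be the trajectory from a deterministic point $z=(x,v)$. Let $z_t^0$ be the trajectory from $z$ with $w$ omitted; it is deterministic. Put $y=x/\ell$. By Gronwall's inequality, uniformly in $z$ and $t\le\tau$,
\begin{equation}\label{eq:crude}
|v_t-v_t^0|\le C_L\ell\,,\qquad|x_t-x_t^0|\le C_L\ell^2\,.
\end{equation}
For $s\le L$, both $x_{\ell s}/\ell$ and $x^0_{\ell s}/\ell$ equal $y+sv+O_L(\ell\langle v\rangle)$. Inserting this into the equations of motion gives
\begin{equation}\label{eq:expand}
\begin{aligned}
v_\tau-v_\tau^0&=-\ell\int_0^L\nabla w(y+sv)\,ds+O_L(\ell^2\langle v\rangle)\,,\\
(x_\tau-x_\tau^0)/\ell&=-\ell\int_0^L(L-s)\nabla w(y+sv)\,ds+O_L(\ell^2\langle v\rangle)\,.
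\end{aligned}
\end{equation}

The first consequence is that the scatterers supply little energy.

\begin{lemma}\label{lem:energy}
If $L$ is large and $\ell$ is small depending on $L$, then $\|\bar F(t)\|_*\le K_0$ on $[0,T]$.
\end{lemma}

\begin{proof}
Suppose $L|v|\le n/2$. Expand $w$ around $x_\tau^0/\ell$ and use~\eqref{eq:cov} and~\eqref{eq:expand}:
\[
\EE\,w(x_\tau/\ell)=\ell\int_0^Lu\,\Delta\Gamma(uv)\,du+O_L(\ell^2\langle v\rangle)\,.
\]
Since $\Gamma$ has compact support,
\begin{equation}\label{eq:heat}
|\EE\,w(x_\tau/\ell)|\le C\ell\min(L,|v|^{-1})^2+C_L\ell^2\langle v\rangle\,.
\end{equation}
If $L|v|>n/2$, then~\eqref{eq:heat} follows directly from~\eqref{eq:crude}.

Let $\bar{\mathcal H}=\frac12\int|v|^2\bar F+\frac12\|\bar E\|_2^2$ and $\bar F_j=\bar F(j\tau)$. By the continuity equation, the work of $\bar E$ cancels the change of $\frac12\|\bar E\|_2^2$. The potential $w_j$ is static during its step and independent of $F(j\tau)$. Therefore
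\[
\bar{\mathcal H}(j\tau+t)-\bar{\mathcal H}(j\tau)=-\ell\int\bar F_j(z)\,\EE\,w(x_t/\ell)\,dz\,,\qquad0\le t\le\tau\,.
\]
This is always $O(\ell)$. Since $\bar F_j\le M$ has mass one, \eqref{eq:heat} bounds it at $t=\tau$ by $C\ell^2\log L+C_L\ell^3\|\bar F_j\|_*$. As long as $\|\bar F_j\|_*\le K_0$, the total increase is thus at most $CL^{-1/2}\log L+C_L\ell\le1$. The claim follows by induction on $j$, because $\|\bar F\|_*\le1+2\bar{\mathcal H}$.
\end{proof}

The second consequence is that $\|\bar F\|_2$ decreases unless $\bar F$ is nearly isotropic. Define
\[
D_L(v)=-\frac1L\int_0^L\!\!\int_0^L\nabla^2\Gamma((s'-s)v)\,ds\,ds'\,.
\]
As $L\to\infty$, it converges in $C^1_{\rm loc}(\R^d\setminus\{0\})$ to
\begin{equation}\label{eq:D}
D(v)=-\int_\R\nabla^2\Gamma(uv)\,du=\frac c{|v|}\Big(I-\frac{v\otimes v}{|v|^2}\Big)\,,\qquad c>0\,.
\end{equation}
The form of $D$ follows from $D(v)v=0$ and symmetry. For $|v|=1$ its trace is $\int_{v^\perp}|\nabla\tilde b|^2>0$, where $\tilde b$ is the integral of $b$ along $v$.

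\begin{lemma}\label{lem:diss}
The numbers $\mathfrak d_j=\|\bar F_j\|_2^2-\|\bar F_{j+1}\|_2^2$ are nonnegative. For every smooth vector field $\zeta(x,v)$ with compact support in $\{v\neq0\}$,
\[
\Big|\int\bar F_j\,\nabla_v\cdot(D_L\zeta)\,dz\Big|\le C_\zeta\,\ell^{-1}(\mathfrak d_j/L)^{1/2}+C_{L,\zeta}\,\ell\,.
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the random map $z\mapsto z_\tau$. It preserves volume, and $\EE\,\Psi\bar F_j=\bar F_{j+1}$. Hence $\mathfrak d_j=\EE\|\Psi\bar F_j-\bar F_{j+1}\|_2^2$. We use the random test function
\[
g(x,v)=\zeta(x,v)\cdot\int_0^L\nabla w(x/\ell-uv)\,du\,.
\]
It satisfies $\EE g=0$ and $\EE\|g\|_2^2=L\int\zeta\cdot D_L\zeta\le C_\zeta L$. Thus
\begin{equation}\label{eq:CS}
\Big|\int\bar F_j(z)\,\EE g(z_\tau)\,dz\Big|=\Big|\EE\int(\Psi\bar F_j-\bar F_{j+1})\,g\,dz\Big|\le C_\zeta(L\mathfrak d_j)^{1/2}\,.
\end{equation}
In the variables $(x/\ell,v)$, the second derivatives of $g$ are $O_{L,\zeta}(1)$. Expand around $z^0_\tau$, use~\eqref{eq:expand}, and put $s'=L-u$. With summation over $\alpha,\beta$, and up to $O_{L,\zeta}(\ell^2)$,
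\[
g(z_\tau)-g(z_\tau^0)=-\ell\int_0^L\!\!\int_0^L\Big[\partial_{v_\beta}\zeta_\alpha\,\partial_\alpha w(y+s'v)+(s'-s)\,\zeta_\alpha\,\partial_{\alpha\beta}w(y+s'v)\Big]\partial_\beta w(y+sv)\,ds\,ds'\,.
\]
By~\eqref{eq:cov}, the integrand has expectation $-\partial_{v_\beta}\big[\zeta_\alpha\,\partial_{\alpha\beta}\Gamma((s'-s)v)\big]$. Hence $\EE g(z_\tau)=-\ell L\,\nabla_v\cdot(D_L\zeta)+O_{L,\zeta}(\ell^2)$. Insert this into~\eqref{eq:CS}.
\end{proof}

\subsection{Self-averaging}

We next show that the last term of~\eqref{eq:H} is small during the whole time $T\sim\ell^{-1}$. The proof needs no stability of individual trajectories. It uses only that each scatterer meets a small amount of mass.

\begin{lemma}\label{lem:self}
Fix $L$ as in Lemma~\ref{lem:energy} and let $\ell\to0$. Then $\sup_{t\le T}\|E[F(t)-\bar F(t)]\|_2\to0$ in probability. Also, $\sup_{t\le T}\EE|\int(F(t)-\bar F(t))\psi|\to0$ for every bounded $\psi$.
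\end{lemma}

\begin{proof}
\emph{Speeds.} The continuity equation and Lemma~\ref{lem:energy} give $|\partial_t\bar V|\le C$. Along a trajectory, $\frac12|v|^2+W$ has derivative $\partial_t\bar V$ and at most $J$ jumps of size $O(\ell)$. Hence $|v|^2$ changes by at most $C_L/\ell$ on $[0,T]$. The part of $F$ coming from initial speeds above $\ell^{-1/2}$ therefore tends to zero in $\|\cdot\|_*$, uniformly in time and in the realization. By Lemma~\ref{lem:tail} it can be ignored. The remaining part $F^\flat$ has speeds at most $R=C_L\ell^{-1/2}$, and its density satisfies $\|\rho^\flat\|_2^2\le\|\rho^\flat\|_\infty\le C_L\ell^{-d/2}$.

\emph{The mass met by one scatterer.} For $\alpha=(j,i)$, let $Q_\alpha$ be the set of initial points $z$ of $F^\flat$ with the following property: the trajectory restarted from $\Psi^W_{j\tau}(z)$ with $w_j$ omitted comes within $5\ell$ of $\ell i$ during step $j$. This set depends only on earlier steps. If $z\notin Q_\alpha$, then by~\eqref{eq:crude} the true trajectory misses scatterer $\alpha$, whatever the variables of step $j$ are.

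Sample the step at $O_L(R)$ times with spacing $\ell/R$. For $z\in Q_\alpha$, the restarted trajectory lies in $\{|x-\ell i|\le7\ell,\ |v|\le2R\}$ at one of these times. Since the flows preserve volume,
\[
\int_{Q_\alpha}F_0\le C_L\ell^dR^{d+1}\le\mathfrak m:=C_L\ell^{(d-1)/2}\,.
\]

\emph{A martingale estimate.} Reveal the pairs $(\sigma_\alpha,u_\alpha)$ one at a time, in order of increasing $j$. Fix $t$ and $|\psi|\le1$. Let $\xi_\alpha(z)$ be the increments of the Doob martingale of $\psi(\Psi_t^Wz)$. They vanish for $z\notin Q_\alpha$. The increments of $\int F^\flat(t)\psi$ are $\Xi_\alpha=\int\xi_\alpha F^\flat(0)$, so the Cauchy--Schwarz inequality gives
\[
\sum_\alpha|\Xi_\alpha|^2\le\mathfrak m\int\sum_\alpha|\xi_\alpha(z)|^2F^\flat(0,z)\,dz\,.
\]
Burkholder's inequality~\cite{Burkholder} states that, for martingale increments and $1<p<\infty$, the $L^p$ norms of $\sum\xi_\alpha$ and $(\sum|\xi_\alpha|^2)^{1/2}$ are comparable, with constants depending only on $p$. Use it in one direction for $\Xi$, then Minkowski's inequality, then the other direction for each $\xi(z)$. As $|\sum\xi_\alpha(z)|\le2$, we obtain
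\begin{equation}\label{eq:conc}
\Big\|\int\big(F^\flat(t)-\EE F^\flat(t)\big)\psi\Big\|_{L^p(\mathbb P)}\le C_p\,\mathfrak m^{1/2}\,,\qquad2\le p<\infty\,.
\end{equation}
This proves the second claim.

\emph{The field.} Let $Y(t)=\|E[F^\flat(t)-\EE F^\flat(t)]\|_2$. Use~\eqref{eq:conc} for the modes $|k|\le K=\ell^{-5/6}$, and the bound on $\rho^\flat$ for the others:
\[
\|Y(t)^2\|_{L^p(\mathbb P)}\le C_p\,\mathfrak m\sum_{0<|k|\le K}|k|^{-2}+C_L\ell^{-d/2}K^{-2}\le C_{L,p}\,\ell^{1/6}\,.
\]
By the continuity equation, $Y$ is Lipschitz with constant $2R\sup\|\rho^\flat\|_2\le C_L\ell^{-5/4}$. It thus suffices to bound $Y$ on a time grid of mesh $\ell^2$, which has $O_L(\ell^{-3})$ points. Markov's inequality with $p=19$ and a union bound finish the proof.
\end{proof}

\subsection{Convergence to a homogeneous state}

\begin{lemma}\label{lem:weak}
There are states $F_\nu$, each reached from $F_0$ with $\sup\|H\|_2\le3\eta/4$, such that $\|F_\nu\|_*\le2K_0$ and $F_\nu$ converges weakly in $L^1$ to a function $F_\infty$ independent of $x$.
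\end{lemma}

\begin{proof}
Group the steps into blocks of $\lceil1/\tau\rceil$ consecutive steps. Since $\sum\mathfrak d_j\le\|F_0\|_2^2\le M$, on some block the average of $\mathfrak d_j$ is at most $2M/J\le C\ell^2L^{1/2}$. By Lemma~\ref{lem:diss}, on this block
\begin{equation}\label{eq:block}
\operatorname*{average}_j\Big|\int\bar F_j\,\nabla_v\cdot(D_L\zeta)\Big|\le C_\zeta L^{-1/4}+C_{L,\zeta}\,\ell\,.
\end{equation}
Next let $\psi\in C_c^\infty$. By~\eqref{eq:crude} and $\EE\nabla w=0$, we have $\EE[\nabla w(x_t/\ell)\cdot\nabla_v\psi(z_t)]=O_{L,\psi}(\ell)$ within each step. Therefore
\begin{equation}\label{eq:weak}
\frac d{dt}\int\bar F\psi=\int\bar F\,\big(v\cdot\nabla_x\psi+(\bar E+\B v)\cdot\nabla_v\psi\big)+O_{L,\psi}(\ell)\,.
\end{equation}

Let $L_\nu\to\infty$. Choose $\ell_\nu\to0$ so fast that the terms of order $\ell$ in~\eqref{eq:block} and~\eqref{eq:weak}, and the quantities in Lemma~\ref{lem:self}, tend to zero for countable dense families of test functions. Let $t_\nu$ be the start of the chosen block. By the Arzel\`a--Ascoli theorem, along a subsequence, $\bar F(t_\nu+t)$ converges weakly to some $F_\infty(t)$, uniformly for $t\in[0,1]$. The bounds $\bar F\le M$ and $\|\bar F\|_*\le K_0$ give weak convergence in $L^1$, so $\bar E$ converges to $E_\infty=P_NE[F_\infty]$. The limit is weakly continuous in time and satisfies~\eqref{eq:weak} without error term. By~\eqref{eq:block}, $\int F_\infty(t)\nabla_v\cdot(D\zeta)=0$ for all $t$ and $\zeta$. In view of~\eqref{eq:D}, $F_\infty(t)$ is radial in $v$.

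Now test the limit equation with $\psi=v\cdot Y(x)\,\beta(|v|^2)$, where $Y$ is a smooth vector field. The left side and the magnetic term vanish by parity. Averaging the other terms over directions gives
\begin{equation}\label{eq:rigid}
\int F_\infty\Big[\frac{|v|^2\beta}d\,\nabla\cdot Y+\Big(\beta+\frac2d|v|^2\beta'\Big)E_\infty\cdot Y\Big]dz=0\,.
\end{equation}
Fix $t=0$. Take $Y=E_\infty$ and $\beta(s)=(\eps+s)^{-1}$, which is allowed by a cutoff argument. Since $d\ge2$, the second term is nonnegative. Letting $\eps\to0$,
\[
0\ge\int\rho_{F_\infty}\nabla\cdot E_\infty\,dx=\sum_{0<|k|\le N}|\hat F_\infty(k,0)|^2\,.
\]
Hence $E_\infty=0$. Then~\eqref{eq:rigid}, with arbitrary $Y$ and $\beta$, shows that $F_\infty=F_\infty(0)$ does not depend on $x$.

It remains to select realizations. By Markov's inequality, $\|F(t_\nu)\|_*\le2K_0$ with probability at least $1/2$. By~\eqref{eq:N}, \eqref{eq:H} and Lemmas~\ref{lem:energy} and~\ref{lem:self}, $\sup\|H\|_2\le3\eta/4$ with probability tending to one. Finally, $F(t_\nu)-\bar F(t_\nu)$ tends to zero in probability against each test function of the dense family. A diagonal choice of realizations gives $F_\nu=F(t_\nu)$.
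\end{proof}

\subsection{Removing the echoes}

Weak convergence controls $\hat F_\nu(k,m)$ only for bounded $m$, so $F_\nu$ need not be quiet. We finish with a short pulse. The point is that one state cannot produce a large echo after each of many different pulses.

\begin{proof}[Proof of Proposition~\ref{prop:relax}]
Let $\Psi^a_t=(x^a_t,v^a_t)$ be the flow of $W=a\sum_i\cos x_i$, for $0<a\le\eta/4$ and $t\le1$. Then $|\nabla W|\le\eta/2$, and the states $f=\Psi_t^aF_\nu$ are bounded in $L^\infty$ and in $\|\cdot\|_*$. By Lemma~\ref{lem:tail} there are $N_1$ and $\delta>0$ with the following property for all these states. If $|\hat f(k,m)|\le\delta$ for $0<|k|\le N_1$ and all $m$, then $\A(f)\le\eta/4$. If this holds only for $m=0$, then still $\|E[f]\|_2\le\eta/4$.

Choose $\Omega=\{|v|\le R\}$ such that every $F_\nu$ has mass at most $\delta/2$ outside $\Omega$. Fix $I>8M|\Omega|/\delta^2$ distinct amplitudes $a$. Then choose $t_0>0$ so small that, for these amplitudes:
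\begin{itemize}
\item[(i)] $\|\Psi_t^aF_\infty-F_\infty\|_1\le\delta/2$ for $t\le t_0$;
\item[(ii)] for $a\neq a'$, the map $z\mapsto(v_{t_0}^a,v_{t_0}^{a'})\in\R^{2d}$ has nonzero Jacobian almost everywhere.
\end{itemize}
To obtain (ii), linearize at the rest point $z=0$. There $\partial_xv_t^a=at\,\mathrm{Id}+O(t^2)$ and $\partial_vv_t^a=\mathrm{Id}+O(t)$. The Jacobian is $t^d((a-a')^d+O(t))\neq0$ at this point, and it is real analytic in $z$.

Since $\hat F_\infty(k,m)=0$ for $k\neq0$, weak convergence and (i) give, for each $C$,
\begin{equation}\label{eq:boundedm}
\limsup_{\nu\to\infty}\ \sup_{t\le t_0,\,|m|\le C}|\widehat{\Psi_t^aF_\nu}(k,m)|\le\delta/2\,.
\end{equation}
Taking $m=0$, each of the $I$ pulses has $\|H\|_2\le3\eta/4$ when $\nu$ is large.

Suppose that for all large $\nu$ none of them ends in an $\eta$-quiet state. Along a subsequence, there are then $0<|k_a|\le N_1$ and $m_{a,\nu}$ such that the functions $g_{a,\nu}=e_{k_a,m_{a,\nu}}\circ\Psi^a_{t_0}$ satisfy $|\int F_\nu g_{a,\nu}|>\delta$. By~\eqref{eq:boundedm}, $|m_{a,\nu}|\to\infty$. For $a\ne a'$, (ii) shows that $\int_\Omega g_{a,\nu}\overline{g_{a',\nu}}$ is the Fourier transform of a fixed $L^1(\R^{2d})$ function, evaluated at $(m_{a,\nu},-m_{a',\nu})$. It tends to zero by the Riemann--Lebesgue lemma. The Gram matrix of the $g_{a,\nu}$ in $L^2(\Omega)$ thus tends to $|\Omega|\,\mathrm{Id}$, and for large $\nu$
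\[
I\delta^2/4\le\sum_a\Big|\int_\Omega F_\nu g_{a,\nu}\Big|^2\le2|\Omega|\,\|F_\nu\|_2^2\le2M|\Omega|\,.
\]
This contradicts the choice of $I$.
\end{proof}

\section{Control Stage 2: rearranging a quiet plasma}\label{sec:stage2}

This section proves Proposition~\ref{prop:quiet}. We fix $\eta$ and say ``quiet'' for ``$\eta$-quiet''. For $F_1\sim G_1$, write $F_1\reach G_1$ if~\eqref{eq:quiet} can be achieved for every $\eps>0$. This relation is closed under $\|\cdot\|_*$-limits of the target. It is also transitive: choose the second control first, and use~\eqref{eq:stab}.

\subsection{Reversing free streaming}

The magnetic field makes the transverse motion periodic, but not the motion along the field lines. We make the latter almost periodic by weak kicks that round each parallel velocity to a lattice. The kicks follow an elliptic case of the sawtooth standard map; see~\cite{Ashwin}.

\begin{lemma}\label{lem:reverse}
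If $F$ is quiet, then $F\reach S_tF$ for every $t\in\R$.
\end{lemma}

\begin{proof}
For $t\ge0$ take $W=0$. If $d=2$, this suffices because $S_t$ is periodic. Let $d=3$ and $t=-t_1<0$.

Let $q$ be a large integer and $h=2\pi/q$. Write each real number as $y=h(p+\xi)$ with $p\in\Z$ and $-\frac12\le\xi<\frac12$. Choose a smooth $h$-periodic $\phi$ with $|\phi'|\le h$ and with $\phi'(y)=2h\xi$ when $|\xi|\le\frac12-\frac1q$. Let $\tau\ge q$ be a multiple of $2\pi/|B_0|$, to be chosen large. Set
\[
W=\tau^{-1/2}\phi(x_3)\quad\text{on }[j\tau,\,j\tau+\tau^{-1/2}]\,,\quad1\le j<q\,,
\]
and $W=0$ otherwise. The transverse motion is free, and $v_3$ changes by at most $2\pi/\tau$.

The lifted positions $y_j=x_3(j\tau)$ satisfy $y_0=x_3$, $y_1=x_3+\tau v_3$ and
\[
y_{j+1}-2y_j+y_{j-1}=-\phi'(y_j)+O_q(\tau^{-1/2}\langle v\rangle)\,.
\]
Write $y_j=h(p_j+\xi_j)$ for $j=0,1$. Call an initial point good if $|\xi_0|,|\xi_1|\le\frac12-\frac1q$ and $|v|\le q$. The other points have $F$-mass $O(1/q)$, and measure $O(1/q)$ in each bounded set. For a good point, the recurrence without error term has the exact solution
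\[
h\big(p_0+j(p_1-p_0)+\xi_j\big)\,,\qquad\xi_{j+1}=-\xi_{j-1}\,.
\]
Define $u(z)=h(p_1-p_0)/\tau$, so that $|u-v_3|\le h/\tau$. If $\tau=\tau(q)$ is large enough, then for all good points
\begin{equation}\label{eq:round}
|x_3(t)-x_3-tu|\le3h\,,\qquad0\le t\le q\tau\,.
\end{equation}
We stop at $T=q\tau-t_1$. Since $q\tau u\in2\pi\Z$, we have $\Psi_T^W\to S_{-t_1}$ locally in measure as $q\to\infty$. Lemma~\ref{lem:conv} gives the convergence of the final state.

It remains to bound the field on the way. By~\eqref{eq:round}, with $m_\perp$ the transverse part of $\M_t^\top k$,
\[
\hat\rho(t,k)=\mathcal I+O(|k|/q)\,,\qquad\mathcal I=\int F\,e^{-ik\cdot x-im_\perp\cdot v_\perp-im_3u}\,dz\,,\qquad m_3=k_3t\,.
\]
Since $u\in(h/\tau)\Z$, we may reduce $m_3$ modulo $2\pi\tau/h$ and assume $|m_3|\le\pi\tau/h$.
\begin{itemize}
\item If $|m_3|\le q$, then $|\mathcal I-\hat F(k,m)|\le2\pi/\tau$.
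\item If $|m_3|>q$, choose a multiple $s$ of $h/\tau$ with $\pi/2\le|m_3s|\le\pi$. Increasing $v_3$ by $s$ increases $u$ by $s$. Hence $|1-e^{im_3s}|\,|\mathcal I|$ is at most the $L^1$ distance between $F$ and its translate by $s$ in $v_3$. As $|s|\le\pi/q$, we get $\mathcal I=o(1)$.
\end{itemize}
Both bounds are uniform in $t$. With Lemma~\ref{lem:tail}, they give $\limsup_q\sup_t\|E\|_2\le\A(F)<\eta$. Finally, $|\nabla W|\le h\to0$.
\end{proof}

\subsection{Following Hamiltonian flows}

Let $A(x,v)$ be real with all derivatives bounded. Its Hamiltonian flow $\Theta^A_r$ is given by $\dot x=\nabla_vA$, $\dot v=-\nabla_xA+\B\nabla_vA$, and preserves volume. The associated Poisson bracket satisfies
\begin{equation}\label{eq:bracket}
\{e_{k,m},e_{k',m'}\}=-(k\cdot m'-k'\cdot m+m\cdot\B m')\,e_{k+k',m+m'}\,.
\end{equation}
We call $A$ \emph{realizable} if, for all $F\in\D$ and $s\in\R$, we have $F\reach\Theta_s^AF$ whenever $\Theta_r^AF$ is quiet for all $r$ between $0$ and $s$.

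\begin{lemma}\label{lem:lie}
Smooth functions of $x$ alone, and smooth compactly supported functions of $(x,v)$, are realizable.
\end{lemma}

\begin{proof}
We use the following consequence of Lemmas~\ref{lem:tail} and~\ref{lem:conv}. Suppose that paths of volume-preserving diffeomorphisms converge to $\Theta_r^A$, uniformly in $r$ and locally uniformly in $z$, and change speeds by a bounded amount. Then the corresponding states converge uniformly in $r$, as one sees along sequences $r_n\to r$. The values of $\A$ also converge uniformly. In particular, approximations of a quiet path are eventually quiet.

Let $A=\phi(x)$. Replacing $\phi$ by $-\phi$ if needed, assume $s>0$. Choose $a>0$ with $a\|\nabla\phi\|_2+\max_r\A(\Theta_r^\phi F)<\eta$, and put $\delta=s/(an)$. The map $S_{-\delta}\Psi_\delta^{a\phi}$ equals $\Theta^\phi_{s/n}+O(n^{-2}\langle v\rangle)$ and changes speeds by $O(1/n)$. Its first $n$ iterates, with all intermediate maps, therefore approximate the flow of $\phi$. For large $n$, each pulse $W=a\phi$ satisfies the first bound in~\eqref{eq:quiet}, and each $S_{-\delta}$ is supplied by Lemma~\ref{lem:reverse}. Hence $\phi$ is realizable.

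If $A$ is realizable, so is $A\circ S_t$, because its flow is $S_{-t}\Theta_r^AS_t$. If $A$ and $A'$ are realizable, consider the products
\[
\big(\Theta^A_{s/n}\Theta^{A'}_{s/n}\big)^n\,,\qquad\big(\Theta^A_{-\delta}\Theta^{A'}_{-\delta}\Theta^A_\delta\Theta^{A'}_\delta\big)^n\,,\quad\delta=\sqrt{|s|/n}\,.
\]
With their intermediate maps, they converge uniformly to the flows of $A+A'$ and of $\pm\{A,A'\}$, where exchanging $A$ and $A'$ changes the sign. So the realizable functions form a Lie algebra.

Let $\Lambda$ be the set of $(k,m)$ for which $e_{k,m}$ lies in its complexification. It contains $(k,\M_t^\top k)$ for all $k$ and $t$, and in particular $(k,0)$. If $(k,m)\in\Lambda$, then~\eqref{eq:bracket} gives $(k+k',m)\in\Lambda$ whenever $k'\cdot m\neq0$. For $m\ne0$, every integer vector is a sum of two such $k'$. Thus $\Lambda=\Z^d\times\Lambda'$. Choosing $k,k'$ in~\eqref{eq:bracket} so that the coefficient is nonzero shows that $\Lambda'$ is closed under addition. With $\mathbf e_i$ the coordinate vectors, the map $(t_i)\mapsto\sum_i\M_{t_i}^\top\mathbf e_i$ has derivative $\mathrm{Id}$ at the origin. So $\Lambda'$ contains a neighborhood of zero, and $\Lambda'=\R^d$.

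Finally, let $A\in C_c^\infty$. Periodize it in $v$ with a large period and truncate the Fourier series. This gives realizable functions with uniformly bounded gradients that converge to $A$ in $C^1_{\rm loc}$. Their flows converge as required.
\end{proof}

The next lemma is a version of Katok's lemma~\cite{Katok} and of~\cite[Theorem 3]{KPS}. We include the proof because we need the magnetic bracket and the weighted norm.

\begin{lemma}\label{lem:boxes}
Let $F\sim G$ in $\D$. Then $G$ is a $\|\cdot\|_*$-limit of states $\Theta F$, where $\Theta$ is a finite product of maps $\Theta^A_1$ with $A\in C_c^\infty$.
\end{lemma}

\begin{proof}
For small $a>0$, the functions $F_a=F\mathbf 1_{F>a}$ and $G_a=G\mathbf 1_{G>a}$ are rearrangements of each other. They are supported in $\Omega=\T^d\times[-R,R]^d$, with $R\le C_qa^{-1/q}$ for every $q$. If $\Theta$ is the identity outside $\Omega$, then $\|\Theta(F-F_a)\|_*\le CaR^{d+2}+\|F-F_a\|_*$, which tends to zero with $a$. It is thus enough to fix $a$ and approximate $G_a$ by such $\Theta F_a$ in $L^1$.

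Replace $x_\perp$ by the guiding center $X=x_\perp+B_0^{-1}(v_2,-v_1)\in\T^2$. The bracket then splits over the planes $(X_1,X_2)$, $(v_1,v_2)$ and, if $d=3$, $(x_3,v_3)$. In these coordinates, approximate $F_a$ and $G_a$ by step functions $F'$ and $G'$ on a grid of equal boxes in $\Omega$. Matching the boxes in order of decreasing values gives a permutation $\Pi$ with
\[
\|\Pi F'-G'\|_1\le\|F'-F_a\|_1+\|G'-G_a\|_1\,,
\]
because decreasing rearrangement is a contraction in $L^1$.

The permutation is a product of exchanges of adjacent boxes, so it suffices to approximate one exchange. Two adjacent boxes form a set $Q\times Q'$, where $Q$ is a rectangle in one of the planes. Take $A_1\in C_c^\infty(Q)$ whose orbits, outside a set of small measure, are centrally symmetric closed curves of period $2$. For example, exhaust $Q$ by smooth symmetric ovals and let $A_1$ be a suitable affine function of the enclosed area, with cutoffs. Take $A_2\in C_c^\infty(Q')$ equal to one outside a set of small measure. The time-one map of $A_1A_2$ is the identity outside $Q\times Q'$. On most of $Q\times Q'$ it is the half-turn of $Q$, which exchanges the two boxes.
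\end{proof}

\subsection{Keeping the path quiet}

The path given by Lemma~\ref{lem:boxes} may carry a large field. We therefore mix the plasma first, carry out the rearrangement in the mixed coordinates, and unmix at the end.

\begin{proof}[Proof of Proposition~\ref{prop:quiet}]
By Lemma~\ref{lem:boxes}, it suffices to prove $F_1\reach\Theta F_1$ when $\Theta$ is a product as in that lemma and $\Theta F_1$ is quiet. Let $\mathcal C$ be the path of states from $F_1$ to $\Theta F_1$ traced by the successive flows. It is compact for $\|\cdot\|_*$.

For $\lambda\in\mathbb N$, the flow of $\lambda^{-1}\sum_i\cos\lambda x_i$ is $\kappa_{r,\lambda}(x,v)=(x,v+r\sin\lambda x)$, with the sine taken componentwise. Put $\mathcal J(m)=\prod_iJ_0(m_i)$, where $J_0$ is the Bessel function. Then $|\mathcal J|\le1$ and $\mathcal J(m)\to0$ as $|m|\to\infty$. For each $k$,
\begin{equation}\label{eq:bessel}
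\sup_{r,m}\big|\widehat{\kappa_{r,\lambda}f}(k,m)-\mathcal J(rm)\hat f(k,m)\big|\longrightarrow0\qquad\text{as }\lambda\to\infty\,,
\end{equation}
uniformly for $f$ in compact subsets of $L^1$. Indeed, $e^{-irm\cdot\sin\lambda x}-\mathcal J(rm)$ is bounded by $2$ and has frequencies in $\lambda\Z^d\setminus\{0\}$. The difference in~\eqref{eq:bessel} thus vanishes for large $\lambda$ if $f$ is a trigonometric polynomial in $x$, and such $f$ are dense.

Let $t_*=\pi/|B_0|$ and $\mathcal M=\kappa_{r,\lambda_2}S_{t_*}\kappa_{r,\lambda_1}$. Take $\lambda_1$ large, and then $\lambda_2$ large depending on $\lambda_1$. By~\eqref{eq:free} and~\eqref{eq:bessel}, uniformly in $m$ and $f\in\mathcal C$,
\[
\widehat{\mathcal Mf}(k,m)=\mathcal J(rm)\mathcal J(rm')\hat f(k,m')+o(1)\,,\qquad m'=e^{-t_*\B}m+\M_{t_*}^\top k\,.
\]
The matrix $\M_{t_*}$ is invertible, so $|m|+|m'|\ge c>0$ for $k\neq0$. We can therefore fix $r$ in advance such that $|\mathcal J(rm)\mathcal J(rm')|\max_{\mathcal C}\A\le\eta/2$ for all $m$ and all $k\ne0$. For this $r$, Lemma~\ref{lem:tail} controls the high modes independently of $\lambda_1$ and $\lambda_2$. For suitable $\lambda_1,\lambda_2$ we conclude:
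\begin{itemize}
\item $\mathcal Mf$ is quiet for every $f\in\mathcal C$;
\item for the quiet endpoints $f\in\{F_1,\Theta F_1\}$ and $0\le r'\le r$, the states $\kappa_{r',\lambda_1}f$ and $\kappa_{r',\lambda_2}S_{t_*}\kappa_{r,\lambda_1}f$ are quiet. This uses~\eqref{eq:bessel} and $|\mathcal J|\le1$.
\end{itemize}
The map $\mathcal M$ preserves the bracket, so the path $\mathcal M\mathcal C$ consists of flows of the compactly supported functions $A\circ\mathcal M^{-1}$. Lemmas~\ref{lem:reverse} and~\ref{lem:lie} now give
\[
F_1\reach\mathcal MF_1\reach\mathcal M\Theta F_1\reach\Theta F_1\,.\qedhere
\]
\end{proof}

\section{Conclusion}

For the magnetized VP system in two and three dimensions, we identified the bounded, rapidly decaying states that an external electric field can approach. They are the rearrangements of the initial state, and this remains true under any positive bound on the instantaneous energy of the field. In particular, a control that tends to zero can damp the Bernstein modes, although the linearization around a Gaussian forbids it.

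Two questions are left open. The first is how the control time grows as $\eta\to0$; our compactness arguments give no rate. The second is whether $H$ can be made small in $L^\infty_x$. In our construction this would require pointwise control of the small scales of the self-generated field during Stage 1, which the energy bound does not provide.

\begin{thebibliography}{99}
\bibitem{Ashwin} P. Ashwin, Elliptic behaviour in the sawtooth standard map, \emph{Phys. Lett. A} 232 (1997).
\bibitem{BW} J. Bedrossian, F. Wang, The linearized Vlasov and Vlasov--Fokker--Planck equations in a uniform magnetic field, \emph{J. Stat. Phys.} 178 (2020).
\bibitem{Bernstein} I. B. Bernstein, Waves in a plasma in a magnetic field, \emph{Phys. Rev.} 109 (1958).
\bibitem{Burkholder} D. L. Burkholder, Martingale transforms, \emph{Ann. Math. Statist.} 37 (1966).
\bibitem{CDRW} F. Charles, B. Despr\'es, A. Rege, R. Weder, The magnetized Vlasov--Amp\`ere system and the Bernstein--Landau paradox, arXiv:2002.11380.
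\bibitem{CJLY} P. Chen, R. Jorge, Q. Li, Y. Yue, Control of a uniformly magnetized plasma with external electric fields, arXiv:2509.07988.
\bibitem{CB} A. Ciss\'e, M. Boutayeb, Quadratic accessibility and sharp electromagnetic control costs for collisionless Vlasov--Maxwell systems, arXiv:2612.49471.
\bibitem{ELMY} L. Einkemmer, Q. Li, C. Mouhot, Y. Yue, Control of instability in a Vlasov--Poisson system through an external electric field, \emph{J. Comput. Phys.} (2025).
\bibitem{FL} F. Flandoli, D. Luo, A scaling limit for Vlasov equations with electrostatic fluctuations, arXiv:2507.09922.
\bibitem{Galeati} L. Galeati, On the convergence of stochastic transport equations to a deterministic parabolic one, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 8 (2020).
\bibitem{Gardner} C. S. Gardner, Bound on the energy available from a plasma, \emph{Phys. Fluids} 6 (1963).
\bibitem{Glass} O. Glass, On the controllability of the Vlasov--Poisson system, \emph{J. Differential Equations} 195 (2003).
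\bibitem{GHK} O. Glass, D. Han-Kwan, On the controllability of the Vlasov--Poisson system in the presence of external force fields, \emph{J. Differential Equations} 252 (2012).
\bibitem{Katok} A. B. Katok, Ergodic perturbations of degenerate integrable Hamiltonian systems, \emph{Math. USSR Izv.} 7 (1973).
\bibitem{KPS} B. Kazandjian, E. Pozzoli, M. Sigalotti, Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations, arXiv:2509.24960.
\bibitem{KP} H. Kesten, G. C. Papanicolaou, A limit theorem for stochastic acceleration, \emph{Comm. Math. Phys.} 78 (1980).
\bibitem{XLM} X. Xia, Q. Li, W. Mou, Provable imitation learning for control of instability in partially-observed Vlasov--Poisson equations, arXiv:2605.05081.
\bibitem{YH} J. Yoo, J. Hu, Stabilization of kinetic plasma instabilities via instantaneous external field control, arXiv:2611.03720.
\end{thebibliography}

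\end{document}
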